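# Incremental Similarity Search for Very Sparse Binary Vectors: A Nearly Optimal Bound for Almost All Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Must an inverted list be read every time its bit of the query changes? Let $A$ be a binary $m\times n$ matrix with at most $k$ ones per row and at most $c$ per column, and let a query $x$ with at most $k$ ones change one bit at a time. We give an exact, deterministic, online algorithm that maintains $\{i : A_ix\ge t\}$. Fix $\varepsilon>0$. For every matrix and query sequence, and for all but $o(k)$ of the thresholds $t\in\{1,\dots,k\}$, its amortized cost per query is $O(c/k^{1-\varepsilon}+K)$. Here $K=2^{(\lg k)^{O_\varepsilon(1)}}$, and pre-processing takes $O(n+mK)$ time and space.

The bound of Levchenko, Ma, Xiao and Zhang is $O(ck\lg m)$, and one counter per row gives $O(c)$. Merely listing the changes to the answer can cost $c/k$ at every threshold, so our bound is optimal up to $k^\varepsilon$ when $c\ge kK$. We also answer a single query, at any threshold, in time $O(k^\varepsilon\|Ax\|_1/t+K)$.

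## 1 Introduction

How much of an index must we read to notice that a passage has begun to resemble a known quotation? Suppose that a window of $k$ words moves across a text, and that we want every quotation sharing at least $t$ words with it. The obvious method keeps a counter for each quotation. When a word enters or leaves the window, it visits every quotation containing that word.

Most of these visits change nothing in the answer. Each one moves a counter across exactly one of the $k$ possible thresholds, so on average over the thresholds, only one visit in $k$ matters. To skip the others, we must recover the exact value of a counter without reading the entries that contribute to it. We show that this is possible when the lists are very long compared with $k$.

### 1.1 Problem Description

We study the problem posed by Levchenko, Ma, Xiao and Zhang [15]. A binary $m\times n$ matrix $A$, with at most $k$ ones per row, may be pre-processed. Binary queries $0=x^0,x^1,\dots,x^\ell$ then arrive online. Each has at most $k$ ones and differs from its predecessor in at most one position. For a given threshold $1\le t\le k$, we must maintain the set $\{i:A_ix^r\ge t\}$ and list its changes.

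Let $c_j$ be the number of ones in column $j$, and let $b_j$ be the number of times bit $j$ changes. Put

$$W=\sum_j b_jc_j,\qquad V=\sum_{r=1}^{\ell}\|Ax^r\|_1 .$$

The main result of [15], its Theorem 8, bounds the amortized cost by $O(Wk\lg m/\ell)$. Counters already achieve $O(W/\ell)$, so that is the bound to beat.

Our main result, Theorem 11, holds for every instance and threshold. It implies an amortized cost of

$$O\Big(\frac{V}{k^{2-\varepsilon}\,\ell}+K\Big),\qquad K=2^{(\lg k)^{O_\varepsilon(1)}},$$

for all but $O(k^{1-\varepsilon/4})$ thresholds. We have $V=O(kW)$ if each bit $j$ is on in $O(kb_j)$ queries, or if the longest list has length $O(W/\ell)$. The latter condition covers both distributions analyzed in [15]. When $V=O(kW)$, the comparison is as follows.

| Method | Amortized cost per query |
|---|---|
| Composite trees [15] | $O((W/\ell)\,k\lg m)$ |
| Counters | $O(W/\ell)$ |
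| This paper, all but $o(k)$ thresholds | $O((W/\ell)/k^{1-\varepsilon}+K)$ |
| Listing the changes, on some instances | $\Omega((W/\ell)/k)$ at every threshold |

The term $K$ is negligible when $k\le 2^{(\lg (W/\ell))^\delta}$ for a small $\delta=\delta(\varepsilon)>0$. The space is then $O(n+m^{1+o(1)})$.

We guarantee no gain over counters when the lists are short, or at the exceptional thresholds, which depend on the instance. The answer is exact in those cases too. The result is asymptotic, and its constants are far from practical.

### 1.2 Other Applications

A single query is an instance of the *$T$-occurrence problem*: find the items that appear in at least $t$ of $k$ stored lists. This problem arises in approximate string matching and in similarity joins [12, 16, 20]. If each item belongs to at most $k$ stored lists, and the chosen lists have total length $v$, we solve it deterministically in time $O(k^\varepsilon v/t+K)$ for every $t$ (Lemma 9). The answer alone can have $v/t$ items.

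### 1.3 Related Work

Exact inverted-index methods count, merge, or skip through the lists [12, 16, 20]. They are often fast in practice. For arbitrary dictionaries and superpolylogarithmic $k$, however, we know of no published online bound that beats counters by more than a polylogarithmic factor, even for most thresholds.

Locality-sensitive filters [1, 2, 10] are much faster than our algorithm when a constant relative gap separates a few matches from all the other rows. We assume no gap. Polynomially sublinear exact search is known for partial match in logarithmic dimension, or with logarithmically many wildcards [7]. The polynomial method treats batches of queries in small dimension [3].

Larsen and Williams [14] speed up online matrix-vector multiplication over the Boolean semiring, which does not give counts. Alman and Vassilevska Williams [5], and later Alman, Nogler and Vassilevska Williams [4], retrieve single entries of a thin matrix product from shared values and a little private work. Our pre-processing has the same outline, but theirs receives both factors in advance. We receive the vector online, and must process it in time well below the number of rows. This three-stage form is that of Pătraşcu's multiphase problem [19].

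Several ingredients are borrowed:

- The intersection matrices are those of Frankl and Wilson [11]. Playing two characteristics against each other follows Alon [6] and Lubetzky and Stav [17]. We recall a similar pairing in 2026 preprints of OpenAI on the Fourier transform, and use none of their results.
- The operator $\delta$ in Lemma 1 is the standard $p$-derivation [9].
- We use the designs of Nisan and Wigderson [18], and table look-up modulo small primes as in Kedlaya and Umans [13].
- The derandomization follows Berger and Rompel [8], and setting aside the longest lists follows Sarawagi and Kirpal [20].

Apart from textbook facts, everything we need is proved below.

### 1.4 Organization

Section 2 builds the index and proves the query algorithms correct. Section 3 bounds their cost. Section 4 gives two further bounds that hold at every threshold, and Section 5 closes with open questions.

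## 2 The Algorithm

The algorithm has three layers. The index evaluates any chosen row in time $O(k^\varepsilon)$, after a preparation that is much cheaper than reading a list. A search procedure uses the index to find all rows with a large count. The incremental procedure revisits such a row only when it may have crossed the threshold.

### 2.1 Notation

Let $L_j$ be the sorted list of rows having a one in column $j$. We identify a binary vector with its support. For a set $J$ of columns, let $\operatorname{vol}(J)=\sum_{j\in J}c_j$, so that $\operatorname{vol}(x)=\|Ax\|_1$. A *handle* for row $i$ is a column $j$ with $i\in L_j$, together with the position of $i$ in that list.

We use a word RAM whose words hold indices and memory addresses. The parameters $0<\varepsilon<1$ and $C\in\{1,2,\dots\}$ are fixed, and hidden constants may depend on them. The letter $K$ always denotes a quantity of the form $2^{(\lg k)^{O(1)}}$, not necessarily the same one each time. Since $k$ is only an upper bound, we may assume that it exceeds any given constant.

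### 2.2 Pre-Processing

The idea is to superimpose many inner products, so that a few shared values serve a large number of rows. Reading one row from the shared values picks up interference from the others. We arrange for this interference to be a shorter problem of the same kind, and recurse.

Let $D=\lceil 4C/\varepsilon\rceil$, and let $p$ be a prime with $\lg k<p=O(\lg k)$. Put

$$w=2p-1,\qquad \omega=p^{D+2},\qquad \rho=\omega^D,\qquad q=\rho^2,\qquad \mathbb F=\mathbb F_q .$$

Let $\sigma$ be the power of two in $[p\rho,2p\rho)$. Let $d$ be the least integer with $\rho^{dD}\ge k^C$, and let $e=(2D+4)(d+1)$.

The numbers $\omega,\rho,q,\sigma$ are polylogarithmic in $k$. Both $d$ and $e$ are $O(\lg k/\lg\lg k)$, and hence smaller than $p$. Moreover,

$$k^{C/D}\le\rho^{d+1}\le k^{C/D+o(1)}. \tag{1}$$

A *type* is a word $\alpha\in\mathbb F_\sigma^{\,w}$. Let $\operatorname{ag}(\alpha,\alpha')$ count the positions where two types agree, and define

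$$R(\alpha,\alpha')=\binom{\operatorname{ag}(\alpha,\alpha')}{p-1}\bmod p .$$

By Lucas's theorem, this equals $1$ when the agreement is $p-1$ or $2p-1$, and $0$ otherwise. In particular, $R$ is symmetric and $R(\alpha,\alpha)=1$.

**Lemma 1.** *Let $X$ consist of one variable $X_\alpha$ for each type. Over $\mathbb F_p$ there are a tuple $Z(X)$ of $2w\sigma$ polynomials, and polynomials $\Psi_\alpha,G_\alpha$ of degree at most $p$, such that*

$$\Psi_\alpha(Z(X))=X_\alpha^p+G_\alpha(X),$$

*where $G_\alpha$ involves only variables $X_{\alpha'}$ with $R(\alpha,\alpha')=0$.*

*Proof.* For an integer linear form $f$, the polynomial $\delta f=(f(X^p)-f(X)^p)/p$ has integer coefficients. Here $X^p$ is taken coordinatewise.

For each position and each letter, take the sum of the $X_{\alpha'}$ over all types $\alpha'$ having that letter in that position. Call this tuple of $w\sigma$ forms $z$, and put $Z=(z,\delta z)$. The form

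$$f_\alpha=\sum_{\alpha'}\big(\operatorname{ag}(\alpha,\alpha')-(p-1)\big)X_{\alpha'}$$

equals $\Lambda_\alpha(z)$ for an integer linear form $\Lambda_\alpha$. To see this, add the $w$ entries of $z$ selected by $\alpha$, and subtract $p-1$ times the sum of the entries for the first position. Since $z(X^p)=z^p+p\,\delta z$, we get

$$\delta f_\alpha=\Lambda_\alpha(\delta z)+(\delta\Lambda_\alpha)(z).$$

The right side defines $\Psi_\alpha$.

On the other hand, $f_\alpha=pX_\alpha+\nu$, where $\nu$ involves only types whose agreement with $\alpha$ is neither $p-1$ nor $2p-1$. As $(pX_\alpha+\nu)^p\equiv\nu^p\pmod{p^2}$, we have $\delta f_\alpha\equiv X_\alpha^p+\delta\nu\pmod p$. Take $G_\alpha=\delta\nu$, and reduce everything modulo $p$. □

Write $\alpha^{-E}$ for the word $\alpha$ with the positions in $E$ deleted.

**Lemma 2.** *There are a family $\mathcal E$ of $k^{o(1)}$ sets, each consisting of $e$ positions, and $\mathbb F_p$-valued functions $R_E$, such that*

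$$R(\alpha,\alpha')=\sum_{E\in\mathcal E}R_E(\alpha^{-E},\alpha').$$

*Proof.* Split the $w$ positions into runs with lengths in $[2e,4e)$. Let $\mathcal E$ consist of all $e$-sets lying inside a run, so that $|\mathcal E|\le w16^e=k^{o(1)}$.

A set $S$ of $p-1$ positions occupies less than half of some run, and so it misses some $E\in\mathcal E$. Assign $S$ to one such $E$. Let $R_E$ count the sets assigned to $E$ on which $\alpha$ and $\alpha'$ agree. □

**Definition 3.** *A* sum of shape $(B,h,Q)$ *is a tuple $(f_1,\dots,f_B)$ of polynomials over $\mathbb F$, each in $h$ variables and of degree at most $Q$. Its value on an input $\xi\in(\mathbb F^h)^B$ is $\sum_u f_u(\xi_u)$.*

The next lemma shortens sums by a factor of $\rho^d$. It uses a set $\mathcal S$ of $q^{(d+1)\sigma^2}$ *points*, and the quantities

$$N_0=\sigma^w|\mathcal S|/q^{d+1},\qquad \eta=|\mathcal E|\,q^{d+1}\sigma^{-e}.$$

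**Lemma 4.** *Let $Q\le p^{D-1}$ and $h'=2w\sigma(h+1)$. There are maps $\xi\mapsto z(s)$, one for each $s\in\mathcal S$, from $(\mathbb F^h)^{B\rho^d}$ to $(\mathbb F^{h'})^B$, with the following property.*

*Given any $N_0$ sums of shape $(B\rho^d,h,Q)$, one can construct $\eta N_0$ shared sums in total, and $\omega^{d+1}$ private sums for each given sum. Every new sum has shape $(B,h',pQ)$, is attached to a point $s$, and is evaluated on $z(s)$. The value of each given sum on $\xi$ is the total of at most $q\rho^d|\mathcal E|$ shared sums, minus the total of its private sums. The new sums, and the choice of which ones to add, do not depend on $\xi$.*

*Proof.* **Points and flats.** Fix $w$ elements of $\mathbb F_\sigma$. Identify a type with the polynomial of degree less than $w$ whose values at these elements are its letters. Distinct types then agree on fewer than $w$ elements of $\mathbb F_\sigma$.

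A point $s$ is an array of vectors $s_{\zeta,\zeta'}\in\mathbb F^{d+1}$, indexed by $\zeta,\zeta'\in\mathbb F_\sigma$. For $v\in\mathbb F^{d+1}$, obtain $s+_\alpha v$ by adding $v$ to each entry $s_{\zeta,\alpha(\zeta)}$. An *$\alpha$-flat* is a set $\{s+_\alpha v:v\in\mathbb F^{d+1}\}$. For each $\alpha$ these flats partition $\mathcal S$. There are therefore $N_0$ pairs $(\alpha,\Gamma)$ in which $\Gamma$ is an $\alpha$-flat. Assign one given sum to each pair, and choose a base point $s_\Gamma\in\Gamma$.

**The new inputs.** Append a coordinate $1$ to each block of $\xi$, and homogenize the given polynomials to degree $Q$. Index the blocks by pairs $(u,\beta)$, where $u\le B$ and $\beta\in\{1\}\times I^d$ for a fixed $I\subseteq\mathbb F$ of size $\rho$.

For each $u$ there is a $\sigma$-linear map $P_u:(\mathbb F^{d+1})^\sigma\to\mathbb F^{h+1}$ with

$$P_u(\beta,\dots,\beta)=\xi_{u,\beta}^{1/p}\qquad\text{for all }\beta,$$

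the root being taken coordinatewise. To construct it, interpolate on $I^d$ with total degree at most $d(\rho-1)\le\sigma$, and homogenize to degree $\sigma$. Then give the $\sigma$ factors of each monomial to different arguments.

Define

$$X_{u,\alpha}(s)=P_u\big((s_{\zeta,\alpha(\zeta)})_{\zeta\in\mathbb F_\sigma}\big),\qquad z_u(s)=Z\big((X_{u,\alpha}(s))_\alpha\big),\qquad Y_{u,\alpha}(s)=\Psi_\alpha(z_u(s)).$$

Here $Z$ and $\Psi_\alpha$ act separately on each of the $h+1$ coordinates. The new input is $z(s)=(z_u(s))_{u\le B}$. Multilinearity gives two facts.

(a) If $\alpha'\ne\alpha$, then $X_{u,\alpha'}(s+_\alpha v)$ has degree less than $w$ in $v$.

(b) The polynomial $X_{u,\alpha}(s+_\alpha\lambda\beta)$ has degree at most $\sigma$ in the scalar $\lambda$, and its coefficient of $\lambda^\sigma$ is $\xi_{u,\beta}^{1/p}$.

**Placing a sum on its flat.** The polynomial $G_\alpha$ does not involve $X_\alpha$, and $w\le\sigma$. By Lemma 1, (a) and (b), $Y_{u,\alpha}(s+_\alpha\lambda\beta)$ has degree at most $p\sigma$ in $\lambda$, and its coefficient of $\lambda^{p\sigma}$ is $\xi_{u,\beta}$. Thus, if $f$ is homogeneous of degree $Q$, the coefficient of $\lambda^{Qp\sigma}$ in $f(Y_{u,\alpha}(s+_\alpha\lambda\beta))$ is $f(\xi_{u,\beta})$.

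Since $Qp\sigma+2\le q$, we can fix $Qp\sigma+1$ nonzero scalars $\lambda$. Interpolation gives weights $\mu_\lambda$ that extract this coefficient from the values of any polynomial of degree at most $Qp\sigma$.

Let $(f_{u,\beta})$ be the sum assigned to $(\alpha,\Gamma)$. The points $s_\Gamma+_\alpha\lambda\beta$ are distinct. They form a set $\Gamma^*$ of size at most $q\rho^d$. At such a point $s$, put $f_{u,\alpha,s}=\mu_\lambda f_{u,\beta}$. At the other points of $\Gamma$, put $f_{u,\alpha,s}=0$. Then

$$\sum_{s\in\Gamma^*}\sum_u f_{u,\alpha,s}(Y_{u,\alpha}(s))=\sum_{u,\beta}f_{u,\beta}(\xi_{u,\beta}). \tag{2}$$

**Shared sums.** For $E\in\mathcal E$, $\pi\in\mathbb F_\sigma^{\,w-e}$ and $s\in\mathcal S$, define

$$T(E,\pi,s)=\sum_u\sum_{\alpha'}R_E(\pi,\alpha')\,f_{u,\alpha',s}\big(\Psi_{\alpha'}(z_u(s))\big).$$

This is a sum of shape $(B,h',pQ)$ evaluated on $z(s)$. There are $|\mathcal E|\sigma^{w-e}|\mathcal S|=\eta N_0$ of them. By Lemma 2,

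$$\sum_{s\in\Gamma^*}\sum_{E\in\mathcal E}T(E,\alpha^{-E},s)=\sum_{\alpha'}R(\alpha,\alpha')\sum_{s\in\Gamma^*}\sum_u f_{u,\alpha',s}(Y_{u,\alpha'}(s)). \tag{3}$$

By (2), the term $\alpha'=\alpha$ is the value we want. The other terms are the interference.

**Private sums.** Suppose that $\alpha'\ne\alpha$ and $R(\alpha,\alpha')\ne0$. By Lemma 1, $Y_{u,\alpha'}$ does not involve $X_{u,\alpha}$. By (a), for every $f$ of degree at most $Q$, the polynomial $f(Y_{u,\alpha'}(s_\Gamma+_\alpha v))$ has degree less than $Qpw\le\omega$ in $v$.

Fix a grid $\Omega\subseteq\mathbb F^{d+1}$ of side $\omega$, with Lagrange polynomials $\chi_o$ for $o\in\Omega$. Interpolating on this grid, the interference in (3) becomes

$$\sum_{o\in\Omega}\ \sum_u f'_{u,o}\big(z_u(s_\Gamma+_\alpha o)\big),$$

where

$$f'_{u,o}=\sum_{\alpha'\ne\alpha}R(\alpha,\alpha')\sum_{v:\ s_\Gamma+_\alpha v\in\Gamma^*}\chi_o(v)\,\big(f_{u,\alpha',\,s_\Gamma+_\alpha v}\circ\Psi_{\alpha'}\big).$$

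These polynomials have degree at most $pQ$ and do not depend on $\xi$. Each $o\in\Omega$ gives one private sum, attached to the point $s_\Gamma+_\alpha o$. □

**Lemma 5.** *An integer matrix $M$ with $N\ge1$ rows, at most $k^C$ columns, and word-size entries can be pre-processed in $O(NK)$ time and space so that the following holds. Given a vector $v$ of word-size integers, after $O(N/k^C+K)$ time for preparation, any entry of $Mv$ can be computed in time $O(k^\varepsilon)$ modulo a fixed integer greater than $k^C$.*

*Proof.* By Chebyshev's estimates, there are primes $\lg k<p=O(\lg k)$ whose product exceeds $k^C$ and is $k^{O(1)}$. We treat each prime separately and combine the results by Chinese remaindering.

After padding with zeros, each row of $M$ is a sum of shape $(\rho^{dD},1,1)$ with input $v$. Repeat the following $D$ times. Group the current sums by their input, and pad each group with zero sums to a multiple of $N_0$. Apply Lemma 4 to every batch of $N_0$ sums in a group, and continue with the private sums. The final private sums have one term each.

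As $D$ is constant, all values of $h$ and $Q$ are polylogarithmic in $k$. Hence $N_0$, the number of inputs, and the cost of carrying out Lemma 4 on one batch are at most $K$. At each depth there are at most $N\omega^{(d+1)D}+K=N\rho^{d+1}+K$ current sums, including padding. Replace each polynomial in a shared or final sum by its table of values. For each current sum, store pointers to the sums it uses. This takes $O(NK)$ time and space.

Given $v$, compute all derived inputs in time $K$, packing each block into one word. Then evaluate every shared sum, using at most $\rho^{dD}$ look-ups for each. Since $q=\rho^2$ and $\sigma\ge\rho$, the cost beyond $K$ is at most a constant times

$$N\rho^{d+1}\cdot\eta\cdot\rho^{dD}\le N|\mathcal E|\,\rho^{-(D+1)(d+1)}\le Nk^{-C-C/D+o(1)}.$$

To compute one entry, follow its private sums through all $D$ levels. This visits $O(\rho^{d+1})$ sums, each requiring at most $q\rho^d|\mathcal E|$ look-ups. By (1), the time is $k^{2C/D+o(1)}\le k^{\varepsilon/2+o(1)}$. Summing over the $O(\lg k)$ primes proves both bounds. □

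We now apply this to the inverted lists. Let $a_1,\dots,a_n$ be variables standing for the entries of a row. Call a multilinear polynomial $\psi(a)$ *small* if it uses at most $k$ variables, has degree at most $C$, and has integer coefficients of magnitude at most $k^C$.

**Lemma 6.** *After pre-processing $A$ in $O(n+mK)$ time and space, any pair $(j,\psi)$ with $\psi$ small can be* opened *in time $O(c_j/k^C+K)$. Afterwards, the sum of $\psi(A_i)$ over any run of at most $k^C$ consecutive entries of $L_j$ can be computed exactly in time $O(k^\varepsilon)$.*

*Proof.* Fix a nonempty list $L_j$. Call a column *heavy* if it occurs in at least $c_j/k^{2C+3}$ rows of $L_j$, and *light* otherwise. There are at most $k^{2C+4}$ heavy columns. For $0\le u\le c_j$ and each set $S$ of at most $C$ heavy columns, let $M_{u,S}$ count the rows among the first $u$ of $L_j$ that contain $S$. Pre-process $M$ by Lemma 5, with a sufficiently large constant in place of $C$.

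Also store the positions in $L_j$ of the rows of each nonempty intersection $L_j\cap L_{j'}$. Over all $j$ these lists have at most $mk^2$ entries, and they can be built by radix sorting. Since $\sum_jc_j\le km$, the pre-processing bound follows.

To open $(j,\psi)$, look up the variables of $\psi$ by binary search among the columns that meet $L_j$. This takes time $O(k\lg(kc_j))=O(c_j/k^C+K)$. Let $\psi_0$ be $\psi$ with its light variables set to zero, and give its coefficient vector $v$ to Lemma 5. The sum of $\psi_0$ over a run is a difference of two entries of $Mv$. Its magnitude is at most $k^{4C}$, so its residue determines it.

The polynomials $\psi$ and $\psi_0$ can differ only on rows containing a light variable of $\psi$. There are at most $c_j/k^{2C+2}$ such rows in $L_j$. Find them by merging the stored intersections, and evaluate $\psi-\psi_0$ on each in time $O(k^{C+2})$. Store the running totals in list order, with a pointer into them for every $k^C$-th position of $L_j$. The correction for a run then takes $O(\lg k)$ time by binary search. □

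Each opening uses its own scratch space, so many pairs may be open at once. A run of length one evaluates a single row from its handle.

### 2.3 Answering Queries

Let $J$ be a set of at most $k$ columns, and write $y_i=|A_i\cap J|$. We want all rows with $y_i\ge t$. A random sample of the columns would find most of them. We use Lemma 6 to choose samples that miss none.

First we cut the range of rows into *segments*. Mark every $k$-th entry of each list $L_j$ with $j\in J$. Merge the marked entries, and cut after the row of every $k$-th one. A row is marked at most $k$ times, so a segment contains at most $2k$ marked entries. It therefore contains at most $3k^2$ entries of these lists in all. There are at most $\operatorname{vol}(J)/k^2+1$ segments.

Within a segment we grow a set $F$ of known rows, in rounds indexed by decreasing powers of two $\theta$. Each round chooses some columns of $J$ as *pivots* and reads their entries in the segment.

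Let $g$ be the power of two in $[k^\varepsilon,2k^\varepsilon)$, and let $\kappa=\lceil3/\varepsilon\rceil$. When $\theta>g$, the pivots are specified by a *seed*, a polynomial of degree less than $2\kappa$ over the field with $2^{\lceil\lg k\rceil}$ elements. Embed $J$ in this field. A column is a pivot if the seed maps it into a fixed subset of density $\pi=g/\theta$. For a uniform seed these choices are $2\kappa$-wise independent.

Let $P_i$ be the number of pivots in row $i$, and define

$$U=\frac1{g^{2\kappa}}\sum_{i\notin F}(P_i-\pi y_i)^{2\kappa}+\frac1{6\pi k^2}\sum_iP_i ,$$

where both sums range over rows of the segment.

```
   Algorithm Large(J, t):
1    For each segment, do
2      F ← ∅,
3      For θ = 2^⌊lg k⌋, ..., 2^⌊lg t⌋, halving each time, do
4        If θ ≤ g, make every column of J a pivot,
5        else choose the pivots by a seed with U < 1,
6        Add to F, with handles, the segment's rows in the pivot lists
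7      end,
8      Output each i in F with y_i ≥ t, together with its handle
9    end.
```

**Theorem 7.** *Whenever line 5 is reached, a uniform seed has $\mathbb E U<1$. Round $\theta$ reads at most $6gk^2/\theta$ entries on line 6, and* Large *returns exactly the rows with $y_i\ge t$.*

*Proof.* We show by induction that after round $\theta$, the set $F$ contains all rows of the segment with $y_i\ge\theta$. Before the round, every row outside $F$ has $y_i<2\theta$. In the first round this holds because $2\theta>k$. If $\theta\le g$, we read all of the at most $3k^2$ entries, and both claims about the round follow.

Suppose that $\theta>g$. Expand $\mathbb E(P_i-\pi y_i)^{2\kappa}$ into products of centered indicators. A product has expectation zero unless each of its indicators occurs at least twice. The products with $u\le\kappa$ distinct indicators contribute $O((\pi y_i)^u)$ in total. For $i\notin F$ we have $\pi y_i<2g$, so this moment is $O(g^\kappa)$.

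At most $3k^2$ rows of the segment have $y_i>0$. The first term of $U$ therefore has expectation $O(k^2g^{-\kappa})=O(1/k)$. The second has expectation at most $1/2$. Hence $\mathbb EU<1$.

Now take a seed with $U<1$. A row $i\notin F$ with $y_i\ge\theta$ and $P_i=0$ would contribute $(\pi y_i/g)^{2\kappa}\ge1$, so there is no such row. The second term gives $\sum_iP_i<6\pi k^2$, which bounds the number of entries read. □

### 2.4 Incremental Construction

Let $\Delta=\lfloor t/4\rfloor$, and divide the queries into *epochs* of length $\Delta+1$. At the start of an epoch we find every row that could match during it. We evaluate each such row, and then leave it alone for a number of steps equal to its distance from the threshold. Put $\psi_r=\sum_{j\in x^r}a_j$.

```
   Algorithm Step(r):
1    If Δ + 1 divides r, then
2      J ← x^r without its Δ columns of longest list (∅ if |x^r| ≤ Δ),
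3      H ← Large(J, t − 2Δ),
4      Remove from the answer all rows outside H,
5      Schedule every row of H for time r
6    end,
7    Open (j, ψ_r) for every j in J,
8    For each row i scheduled for time r, do
9      y ← A_i x^r, using the handle of i,
10     Put i in the answer if y ≥ t, and remove it otherwise,
11     Schedule i for time r + max(1, |y − t|), if that is in this epoch
12   end.
```

The answer is a doubly linked list with a pointer from each row. The schedule is an array of lists.

**Theorem 8.** *After* Step$(r)$*, the answer is $\{i:A_ix^r\ge t\}$. Throughout an epoch, every $i\in H$ has $A_ix^r\ge t/4$.*

*Proof.* A query of the epoch has at most $2\Delta$ columns outside $J$. Any matching row thus has at least $t-2\Delta$ ones in $J$, and belongs to $H$ by Theorem 7. A count changes by at most one per step, so a row of $H$ cannot change status before its next scheduled evaluation.

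A query of the epoch lacks at most $\Delta$ columns of $J$. Rows of $H$ therefore have count at least $t-3\Delta\ge t/4$. □

## 3 Analysis

We begin with an example that limits any algorithm that lists the changes to the answer. Split the columns into blocks of $k$, and give each block $c=km/n$ rows whose support is that block. Take the blocks in turn, switching their bits on one by one and then off. Then $\ell=2n$ and $W/\ell=c$. At every threshold each row enters and leaves the answer once, so listing the changes costs $\Omega(m/n)=\Omega(c/k)$ per query.

To approach this bound, we first analyze a single query.

**Lemma 9.** *For every fixed $\varepsilon>0$,* Large$(J,t)$ *can be implemented deterministically in time $O(k^\varepsilon\operatorname{vol}(J)/t+K)$, for all $1\le t\le k$.*

*Proof.* Merge the marked entries with a heap. Locate each cut in each list by advancing through its marks and then using binary search between two consecutive marks. This takes time $O((\operatorname{vol}(J)/k+k)\lg k)$.

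We implement line 5 by fixing the $O(\lg k)$ bits of the seed one at a time, never increasing the conditional expectation of $U$. Fix $\theta$ and a prefix of the seed. The conditional expectations of $P_i$ and of $(P_i-\pi y_i)^{2\kappa}$ are multilinear polynomials in the bits $(A_{ij})_{j\in J}$. They have degree at most $2\kappa$ and no constant term, and they do not depend on the row or the segment. After clearing a common denominator, their coefficients have magnitude $k^{O(1)}$. Over all rounds and prefixes there are $k^{O(1)}$ such polynomials, and we compute them all by enumerating the seeds.

Write each of them as $\psi=\sum_{j\in J}a_j\psi^{(j)}$, by assigning each monomial to its first variable. For every $j\in J$, open $(j,\psi)$ and $(j,\psi^{(j)})$. Also open $(j,\sum_{j'\in J}a_{j'})$, for use on line 8. These openings are made once, for all segments together. If $C$ in Lemma 6 is large enough, they cost $O(\operatorname{vol}(J)/k+K)$.

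The sum of $\psi(A_i)$ over a segment equals the sum, over $j\in J$, of $\psi^{(j)}$ on the segment's run in $L_j$. This takes $k$ calls to Lemma 6. Subtracting the contribution of $F$ takes $|F|$ more.

By Theorem 7, line 6 reads $O(gk^2/t)$ entries per segment over all rounds, and this also bounds $|F|$. Each segment needs $O(\lg^2k)$ conditional expectations. Since $t\le k$, its cost is

$$O\big((k+gk^2/t)\,k^\varepsilon\lg^2k\big)=O(k^{2+3\varepsilon}/t).$$

Multiply by the number of segments, and run the construction with $\varepsilon/3$ in place of $\varepsilon$. □

The remaining cost depends on how long rows stay near the threshold. We measure this by

$$\Phi_t=\sum_{r=1}^{\ell}\ \sum_{i:\ A_ix^r\ge t/4}\frac1{1+|A_ix^r-t|}.$$

**Lemma 10.** *For every integer $1\le\tau\le k$, we have $\sum_{t=\tau}^k(V/t^2+\Phi_t)=O((V/\tau)\lg k)$.*

*Proof.* At time $r$, at most $4\operatorname{vol}(x^r)/\tau$ rows have count at least $\tau/4$. Summed over $t$, each contributes $O(\lg k)$. Also, $\sum_{t\ge\tau}t^{-2}=O(1/\tau)$. □

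The two lemmas lead to the main theorem.

**Theorem 11.** *For every fixed $\varepsilon>0$ there is $K=2^{(\lg k)^{O_\varepsilon(1)}}$ such that the following holds. After deterministic pre-processing in $O(n+mK)$ time and space, for every threshold $t$ and every online query sequence,* Step *maintains the exact answer at an amortized cost per query of*

$$O\Big(\frac{k^\varepsilon}{\ell}\Big(\frac V{t^2}+\Phi_t\Big)+K\Big).$$

*The cost can simultaneously be kept within $O(1+W/\ell)$, using $O(\ell)$ additional space.*

*Proof.* Correctness is Theorem 8. The first epoch has $J=\emptyset$. Consider a later epoch, starting at time $r_0$. Each of the queries $x^{r_0-\Delta},\dots,x^{r_0}$ contains all but at most $\Delta$ columns of $x^{r_0}$. Since line 2 removes the longest lists, each of these queries has volume at least $\operatorname{vol}(J)$. These time intervals are disjoint for different epochs, so

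$$\sum_{\text{epochs}}\operatorname{vol}(J)\le\frac V{\Delta+1}\le\frac{4V}t. \tag{4}$$

As $t-2\Delta\ge t/2$, we have $|H|\le2\operatorname{vol}(J)/t$, and line 3 costs $O(k^\varepsilon\operatorname{vol}(J)/t+K)$ by Lemma 9. Lines 4 and 5 are charged to the old and new sets $H$. With $C\ge2$, line 7 costs $O(\operatorname{vol}(J)/k^2+K)$ per step. An epoch has at most $k$ steps, so by (4), lines 1–7 cost $O(k^\varepsilon V/t^2+K\ell)$ in total.

Each execution of lines 9–11 costs $O(k^\varepsilon)$. Charge the last evaluation of a row in each epoch to $|H|$. Any other evaluation, at time $r$, is followed by one at time $r+\mu$, where $\mu=\max(1,|A_ix^r-t|)$. At each of the $\mu$ times $r,\dots,r+\mu-1$, the row is within $2\mu-1$ of the threshold, and its count is at least $t/4$ by Theorem 8. These times contribute at least $1/2$ to $\Phi_t$, and no contribution is used twice. There are thus at most $2\Phi_t$ such evaluations, which proves the bound.

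For the last claim, alternate the machine instructions of Step with those of the counter algorithm. Let each work through the updates at its own pace, and take the changes for each query from whichever produces them first. □

**Corollary 12.** *Fix $\varepsilon>0$. For every matrix and query sequence, all but $O(k^{1-\varepsilon/4})$ of the thresholds $1,\dots,k$ have amortized cost*

$$O\Big(\frac V{k^{2-\varepsilon}\ell}+K\Big).$$

*This is $O(c/k^{1-\varepsilon}+K)$ if every $c_j\le c$. If $V=O(kW)$, it is*

$$O\Big(\frac{\sum_jb_jc_j}{k^{1-\varepsilon}\,\ell}+K\Big).$$

*Proof.* Put $\tau=\lceil k^{1-\varepsilon/4}\rceil$. By Lemma 10 and Markov's inequality, all but $\tau$ of the thresholds $t\ge\tau$ satisfy $V/t^2+\Phi_t=O(V\tau^{-2}\lg k)$. Apply Theorem 11 with $\varepsilon/4$. If every $c_j\le c$, then $V\le\ell kc$. □

By the example at the start of this section, the bound is optimal up to $k^\varepsilon$ and the additive term. For the distributions in Corollaries 9 and 10 of [15], it replaces the factor $k^2\lg m$ by $k^\varepsilon$, again at the price of that term.

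**Corollary 13.** *For every query sequence, and for all but $O(k^{1-\varepsilon/4})$ thresholds, the following hold.*

1. *If the ones of $A$ are spread evenly over the columns, the amortized cost is $O(k^\varepsilon m/n+K)$.*
2. *If half of the ones are spread evenly over a fraction $\gamma\le1/2$ of the columns, and the other half evenly over the rest, the amortized cost is $O(k^\varepsilon m/(\gamma n)+K)$.*

*Proof.* In Corollary 12, take $c=km/n$ and $c=km/(2\gamma n)$, respectively. □

## 4 Extensions

A large threshold is exceptional only if many rows stay close to it. A little noise in the text limits how close they can stay.

**Corollary 14.** *Let every $c_j\le c$, and fix a query sequence. Erase each maximal interval during which a bit is on, independently and with a fixed probability in $(0,1)$. For every threshold $t$, the expected amortized cost on the resulting sequence is $O(ck^{1+\varepsilon}/t^{3/2}+K)$. For $t=\Omega(k)$, this is $O(c/k^{1/2-\varepsilon}+K)$.*

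*Proof.* At a fixed time, only rows whose original count is at least $t/4$ can contribute to $\Phi_t$. There are at most $4kc/t$ of them. The new count of each is binomial with at least $t/4$ trials, so it takes any given value with probability $O(t^{-1/2})$. Hence $\mathbb E\Phi_t=O(\ell kc\,t^{-3/2}\lg k)$. Apply Theorem 11 with $\varepsilon/2$. □

When long lists stay in the query and short ones change, $V$ can greatly exceed $kW$. The next bound does not involve $V$.

**Theorem 15.** *Fix $\varepsilon>0$ and an integer margin $1\le\Delta\le k$. Let $N_r$ be the number of rows with $|A_ix^r-t|\le\Delta$. With pre-processing as in Theorem 11, the exact answer at any threshold $t$ can be maintained deterministically and online at amortized cost*

$$O\Big(\frac{k^\varepsilon}{\ell}\Big(\frac{W\lg^2(2km)}{\Delta}+\sum_{r=0}^{\ell-1}N_r\Big)+K\Big).$$

*Proof.* Put $\lambda=\lceil\lg(2km)\rceil$ and $\theta=\lceil\Delta/(2\lambda)\rceil$, and build the index with $2k$ in place of $k$. Keep a recorded count for every row. To *refresh* a row is to make its record exact. We refresh rows in three ways.

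First, at every step, update each row whose record is within $\Delta$ of $t$, by a binary search for the changed column in that row. Records change only when they become exact, so these records stay exact. Step $r$ costs $O(N_{r-1}\lg k)$.

Second, every $2^\lambda$ steps, recompute all counts in time $O(km)$. This is $O(1)$ amortized.

Third, at time $r$, for each $0\le u<\lambda$ such that $2^u$ divides $r$, let $J$ be the set of at most $2k$ positions where $x^r$ and $x^{r-2^u}$ differ. Run Large$(J,\theta)$, and refresh its output through the handles, using Lemma 6. For each $u$, the volumes of these sets add up to at most $W$. There are at most $2\ell$ calls in all, so they cost $O(k^\varepsilon\lambda W/\theta+K\ell)$.

The time since the last refresh of a row splits into at most $2\lambda$ aligned dyadic intervals. The row was returned for none of them, so its count changed by at most $\theta-1$ across each. Its record is therefore wrong by less than $\Delta$. Hence every record lies on the correct side of the threshold. □

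## 5 Conclusion

For very sparse vectors, incremental similarity search need not pay for the inverted lists of the bits that change. When $V=O(kW)$ and the lists are long enough to absorb $K$, it can be done faster than counting by a factor of $k^{1-\varepsilon}$ at almost all thresholds. No algorithm that lists the changes can gain more than a factor of order $k$ on every instance. The saving comes from an index that evaluates individual rows quickly after a sublinear preparation for the query.

### 5.1 Future Work

We do not know whether $K$ can be made polynomial in $k$, which would extend the result to $k=m^{\Omega(1)}$. We also do not know whether the last bound of Corollary 12 holds without the condition $V=O(kW)$. Finally, our analysis gives no gain over counters when many rows remain just below the threshold for a long time. A bound that charges such rows only when they cross it would remove the exceptions among the large thresholds.

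## References

[1] T. D. Ahle. Optimal Las Vegas locality sensitive data structures. In *FOCS*, 2017.

[2] T. D. Ahle and J. B. T. Knudsen. Subsets and supermajorities: Optimal hashing-based set similarity search. In *FOCS*, 2020.

[3] J. Alman, T. M. Chan, and R. Williams. Polynomial representations of threshold functions and algorithmic applications. In *FOCS*, 2016.

[4] J. Alman, J. Nogler, and V. Vassilevska Williams. Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. arXiv:2612.46974.

[5] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

[6] N. Alon. The Shannon capacity of a union. *Combinatorica*, 18(3), 1998.

[7] A. Andoni, S. Jiang, and O. Weinstein. A framework for building data structures from communication protocols. arXiv:2506.20761.

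[8] B. Berger and J. Rompel. Simulating $(\log^c n)$-wise independence in NC. *Journal of the ACM*, 38(4), 1991.

[9] A. Buium. Differential characters of abelian varieties over $p$-adic fields. *Inventiones Mathematicae*, 122, 1995.

[10] T. Christiani and R. Pagh. Set similarity search beyond MinHash. In *STOC*, 2017.

[11] P. Frankl and R. M. Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1(4), 1981.

[12] O. Kaser and D. Lemire. Threshold and symmetric functions over bitmaps. arXiv:1402.4073.

[13] K. S. Kedlaya and C. Umans. Fast polynomial factorization and modular composition. *SIAM Journal on Computing*, 40(6), 2011.

[14] K. G. Larsen and R. Williams. Faster online matrix-vector multiplication. In *SODA*, 2017.

[15] K. Levchenko, J. Ma, Z. Xiao, and Y. Zhang. Incremental sparse binary vector similarity search in high-dimensional space. Manuscript.

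[16] C. Li, J. Lu, and Y. Lu. Efficient merging and filtering algorithms for approximate string searches. In *ICDE*, 2008.

[17] E. Lubetzky and U. Stav. Nonlinear index coding outperforming the linear optimum. *IEEE Transactions on Information Theory*, 55(8), 2009.

[18] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2), 1994.

[19] M. Pătraşcu. Towards polynomial lower bounds for dynamic problems. In *STOC*, 2010.

[20] S. Sarawagi and A. Kirpal. Efficient set joins on similarity predicates. In *SIGMOD*, 2004.
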